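# Strongly monotone quasi-variational inequalities: Sharp asymptotic oracle complexity of the dual problem under random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider generalized quasi-variational inequalities in a Hilbert space, with a strongly monotone set-valued operator and $m$ moving constraints $g_j(y)\le h_j(x)+b_j$. The $g_j$ are convex, the $g_j$ and $h_j$ are Lipschitz, and uniform boundedness and Slater conditions hold. When $b$ is random with a bounded density, we prove that a point within $2^{-k}$ of an exact Kuhn–Tucker pair can be found and certified with $(2+o(1))k/\log_2k$ evaluations of the dual operator on average. Here $k\to\infty$, while $m$ and the bounds on the data and on the density are fixed. The constant $2$ depends on none of these. It is optimal when the bound on the data is large enough, even for methods that use derivatives. We also find the optimal exponent for the size of the perturbation, and a Lipschitz stable Kuhn–Tucker pair for almost every $b$. The upper bounds extend to randomly shifted Lipschitz variational inequalities on compact convex sets of finite dimension, without monotonicity.

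*Keywords:* Generalized quasi-variational inequality; Dual problem; Kuhn–Tucker conditions; Stability; Smoothed complexity; Topological degree

## 1. Introduction

Morgan and Romaniello [1,2] associate a dual problem on $R^m_+$ with a generalized quasi-variational inequality having $m$ constraints. In [2] they suggest that this dual may be easier to solve than the primal, and they study whether limits of solutions of perturbed duals are again solutions. Two questions remain: whether some solution survives all small perturbations, and how hard the dual really is.

Let $X$ be a real Hilbert space and $b\in[-1,1]^m$. We consider

$$
(VP)_b\quad\begin{cases}\text{Find }x\in K_b(x)\text{ and }x^*\in T(x)\\ \text{with }\langle x^*,y-x\rangle\ge0\text{ for all }y\in K_b(x),\end{cases}
$$

where

$$K_b(x)=\{y\in X\mid g_j(y)\le h_j(x)+b_j,\ j=1,\dots,m\}.$$

For a constant $\Lambda\ge1$ we assume:

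- $(H_1)$ $T$ is maximal monotone, and strongly monotone with modulus $1/\Lambda$.
- $(H_2)$ Each $g_j$ is convex, $g_j$ and $h_j$ are $\Lambda$-Lipschitz, and $|g_j-h_j|\le\Lambda$ on $\operatorname{dom}T$.
- $(H_3)$ For every $x\in\operatorname{dom}T$ there is $(y,y^*)\in\operatorname{graph}T$ with $\langle y^*,y-x\rangle\le\Lambda$ and $g_j(y)\le h_j(x)-2$ for all $j$.

The last is a uniform Slater condition, whose margin is normalized by rescaling the constraints. Nothing is assumed to be differentiable, and the Lipschitz constant of $h$ need not be small.

For $u\in R^m_+$ the operator $T+\sum_ju_j\partial g_j$ is maximal [3] and strongly monotone, so it has a unique zero $x(u)$. Put

$$G(u)=h(x(u))-g(x(u)).$$

The dual problem of [1] is then

$$
(DVP)_b\quad\begin{cases}\text{Find }u\in R^m_+\\ \text{with }\langle G(u)+b,v-u\rangle\ge0\text{ for all }v\in R^m_+.\end{cases}
$$

The *Kuhn–Tucker pairs* are the points $(x(u),u)$ where $u$ solves $(DVP)_b$. Their first components solve $(VP)_b$ [1].

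A *method* is a possibly randomized procedure that knows $m$, $\Lambda$ and $b$, and learns about the problem through *evaluations* $u\mapsto(x(u),G(u))$. Each evaluation is a strongly monotone problem with no moving constraint. Evaluations and arithmetic are exact, and only evaluations are counted. A *$k$-bit solution* is a point within $2^{-k}$ of an exact Kuhn–Tucker pair. Logarithms are to base $2$.

Our main result concerns a random $b$ whose density is at most a known number $\sigma^{-m}$. Fix $m$, the law of $b$, and $\Lambda\ge\Lambda_0(m)$. Among methods that always return a $k$-bit solution, the best expected number of evaluations on the worst problem is

$$\bigl(2+o(1)\bigr)\frac{k}{\log k}\qquad(k\to\infty).\tag{1}$$

Thus, after a perturbation of only $m$ numbers, the dual is asymptotically cheaper than bisection on an interval, whatever $m$ and $X$ are.

Section 2 gives a Lipschitz stable Kuhn–Tucker pair for almost every $b$. Section 3 proves the upper bound in (1), together with a bound $O(\sigma^{1-m}k)$ valid for all $k$. Section 4 shows that the constant $2$ and the exponent $1-m$ are optimal. Section 5 treats pseudo-games, including nonmonotone ones.

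Linear convergence is known for strongly monotone quasi-variational inequalities whose constraints move slowly [4]. Without such a condition, $(DVP)_b$ contains Brouwer's problem in dimension $m$ (see Lemma 10). For that problem and $m\ge2$, a residual $\varepsilon$ costs of order $\varepsilon^{1-m}$ evaluations in the worst case [5–7]. No bounded number of evaluations guarantees a prescribed small distance from a solution [8].

The closest earlier result is due to Attias, Dagan, Daskalakis, Yao and Zampetakis [9, Theorem 1.13]. For randomly perturbed Lipschitz maps in fixed dimension $m$, they reach a *residual* $2^{-k}$ with $O(\sigma^{-m}k)$ expected evaluations. They allow more general noise and track the dependence on the dimension, which we do not. For additive shifts, we replace the residual by the distance to a solution, lower the power of $1/\sigma$, and find the exact asymptotics in $k$. Average-case results such as [10] are of another kind, since there a smooth function is itself drawn at random. On stability, see [11] for generic smooth programs and [12] for generalized Nash equilibria.

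## 2. Lipschitz stability of the dual problem

The letters $C,c$ denote positive constants depending only on $m$ and $\Lambda$. In statements about a general map $\Phi$ they depend only on $m$. Lebesgue measure is written $|\cdot|$, as is the norm.

Let $Q_0=[0,1]^m$ and let $\Phi:R^m\to R^m$ be continuous. We call $\xi\in R^m$ *admissible* if

$$\Phi^{-1}(\xi)\subseteq[1/3,2/3]^m\quad\text{and}\quad\deg(\Phi,Q_0,\xi)\ne0,$$

where $\deg$ is the Brouwer degree on the interior. We first write the dual as an equation, using Robinson's normal map [13].

**Lemma 1.** *Assume $(H_1)$–$(H_3)$. Then $x(\cdot)$ and $G$ are $C$-Lipschitz. Put $\rho=6(\Lambda+1)$ and*

$$w=\rho\bigl(z-(\tfrac12,\dots,\tfrac12)\bigr),\qquad \Phi(z)=L^{-1}\bigl(G(w^+)-w^-\bigr).$$

*For a suitable $L=L(m,\Lambda)\ge1$, the map $\Phi$ is $1$-Lipschitz. For every $b\in[-1,1]^m$ the value $\xi=-b/L$ is admissible, and the solutions of $(DVP)_b$ are the vectors $w^+$ with $\Phi(z)=\xi$.*

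**Proof.** Let $x=x(u)$ and $x'=x(u')$. Choose $p\in\partial(u\cdot g)(x)$ with $-p\in T(x)$, and likewise $p'$. Then

$$\Lambda^{-1}|x-x'|^2\le\langle p'-p,x-x'\rangle\le(u'-u)\cdot(g(x)-g(x')).$$

This gives the Lipschitz bounds. The description of the solutions is the complementarity of $u=w^+$ and $G(u)+b=w^-$.

With $(y,y^*)$ as in $(H_3)$,

$$u\cdot(g(x)-g(y))\le\langle-p,y-x\rangle\le\langle y^*,y-x\rangle\le\Lambda .$$

Hence $u\cdot(G(u)+b)\ge|u|_1-\Lambda$. Suppose that, for some $t\in[0,1]$,

$$t(G(w^+)+b)+(1-t)w^+-w^-=0.$$

Multiplying by $w^+$ gives $|w^+|_1\le\Lambda$, and the equation then gives $|w^-|_\infty\le\Lambda+1$. So $z\in[1/3,2/3]^m$ throughout this homotopy, and the degree is $1$. $\square$

A given problem may have no stable pair.

**Example 2.** Take $X=R$, $T(x)=x+N_{[0,3]}(x)$, $g(y)=-y$, $h(x)=-\min\{x,1\}$ and $b=0$. Then $G(u)=\min\{u,3\}-\min\{u,1\}$, and the dual solutions fill $[0,1]$. For $0<\Delta<1$, replacing $h$ by $h+\Delta$ leaves only $u=0$, while $h-\Delta$ leaves only $u=1+\Delta$.

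The next lemma shows that this is exceptional. Components of sublevel sets with nonzero degree are a known measure of robustness [14]. We bound their size by a maximal function.

**Lemma 3.** *Let $\Phi$ be $1$-Lipschitz and*

$$\lambda(\xi)=\sup_{s>0}s^{-m}\bigl|\{z\in Q_0\mid|\Phi(z)-\xi|<s\}\bigr|.$$

*Then $|\{\lambda>t\}|\le C/t$ for all $t>0$. If $\xi$ is admissible and $\lambda(\xi)<\infty$, there is $z_\xi\in\Phi^{-1}(\xi)$ with the following property. Whenever $\tilde\Phi$ is continuous, $0<\Delta\le c/\lambda(\xi)$ and $|\tilde\Phi-\Phi|\le\Delta$ on $Q_0$, the equation $\tilde\Phi(z)=\xi$ has a solution in $Q_0$ within $C\lambda(\xi)\Delta$ of $z_\xi$.*

**Proof.** The first claim is the Hardy–Littlewood inequality for the image under $\Phi$ of Lebesgue measure on $Q_0$.

Let $\xi$ be admissible, and write $\lambda=\lambda(\xi)$. Small balls around a solution show that $\lambda\ge\omega_m$, the volume of the unit ball. Put $C_1=2^{m+1}/\omega_m$ and $s_0=1/(7C_1\lambda)$.

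For $s\le s_0$, let $W$ be a component of $\{|\Phi-\xi|<s\}$ containing a solution $z$. Suppose $W$ has a point at distance $d\le1/6$ from $z$. Being connected, it has points at all the distances $0,2s,4s,\dots$ not exceeding $d$. The open balls of radius $s$ around them are disjoint and lie in $Q_0\cap\{|\Phi-\xi|<2s\}$. Therefore

$$\frac d{2s}\,\omega_ms^m\le\lambda(2s)^m,$$

that is, $d\le C_1\lambda s<1/6$. By connectedness, all of $W$ lies within $C_1\lambda s$ of $z$.

By additivity of the degree, there are nested components $W_l$ of $\{|\Phi-\xi|<2^{-l}s_0\}$, $l\ge0$, each with nonzero degree. The sets $W_l\cap\Phi^{-1}(\xi)$ are nonempty and compact, so they have a common point $z_\xi$.

Given $\Delta<s_0$, choose $l$ with $2^{-l-1}s_0\le\Delta<2^{-l}s_0$. On $\partial W_l$ we have $|\Phi-\xi|>\Delta$. So $\tilde\Phi$ has the same degree on $W_l$ as $\Phi$, and it has a solution within $2C_1\lambda\Delta$ of $z_\xi$. $\square$

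We call $(\tilde T,\tilde g,\tilde h)$ a *$\Delta$-perturbation* of the data if:

- $\tilde T$ is maximal and strongly monotone, the $\tilde g_j$ are convex, and the $\tilde h_j$ are continuous;
- $|\tilde g_j-g_j|\le\Delta^2$ and $|\tilde h_j-h_j|\le\Delta$ on $X$;
- for each $(x,x^*)\in\operatorname{graph}\tilde T$ there is $(y,y^*)\in\operatorname{graph}T$ with $|x-y|\le\Delta^2$ and $|x^*-y^*|\le\Delta$.

**Theorem 4.** *Assume $(H_1)$–$(H_3)$. There is a function $\kappa:[-1,1]^m\to[1,\infty]$ with $|\{\kappa>t\}|\le C/t$ for all $t>0$ and with the following property. If $\kappa(b)<\infty$, then $(VP)_b$ has a Kuhn–Tucker pair $(x_b,u_b)$ such that, for all $0<\Delta\le1/\kappa(b)$, every $\Delta$-perturbation has a Kuhn–Tucker pair within $\kappa(b)\Delta$ of $(x_b,u_b)$.*

**Proof.** Let $\Delta\le1$. A convex function at bounded distance from a $\Lambda$-Lipschitz function is $\Lambda$-Lipschitz. As in Lemma 1, the perturbed maps $\tilde x(\cdot)$ and $\tilde G$ are therefore well defined and continuous.

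Fix $u\in[0,\rho]^m$. Let $x=x(u)$ and $\tilde x=\tilde x(u)$, with subgradients $p,\tilde p$ as in Lemma 1. The subgradient inequalities give

$$\langle p-\tilde p,\tilde x-x\rangle\le2|u|_1\Delta^2.$$

Choose $(y,y^*)\in\operatorname{graph}T$ close to $(\tilde x,-\tilde p)$, as in the definition. Since $|p|,|\tilde p|\le C$,

$$\Lambda^{-1}|y-x|^2\le\langle y^*+p,y-x\rangle\le\Delta|y-x|+C\Delta^2.$$

Hence $|\tilde x(u)-x(u)|\le C\Delta$ and $|\tilde G(u)-G(u)|\le C\Delta$. Apply Lemma 3 to the two normal maps, and take $\kappa(b)=C\lambda(-b/L)$ with $C$ large. $\square$

## 3. Complexity of the dual problem

Until Theorem 9, $\Phi:R^m\to R^m$ is any $1$-Lipschitz map. The vector $\xi$ is random, almost surely admissible, and has density at most $R^m$, where $R\ge2$. The image of the boundary of a dyadic cube is a null set, so almost surely $\xi$ lies in none of these images.

We combine two classical procedures. Bisection guided by the degree [15] is safe but slow. The chord method is fast at the scales where $\Phi$ is nearly affine. We first bound the cost of a degree, counting cells by an integral as in [16].

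**Lemma 5.** *If $Q$ is a cube and $\xi\notin\Phi(\partial Q)$, then $\deg(\Phi,Q,\xi)$ can be determined with*

$$N(Q,\xi)\le C+C\int_{\partial Q}|\Phi(z)-\xi|^{1-m}\,d\mathcal H^{m-1}(z)$$

*evaluations of $\Phi$.*

**Proof.** For $m=1$ the two endpoints suffice. For $m\ge2$, start with the facets of $Q$. Evaluate $\Phi$ at the centre $z_F$ of each current cell $F$, and split $F$ into $2^{m-1}$ equal cells if $|\Phi(z_F)-\xi|\le\operatorname{diam}F$. This stops exactly when $\xi\notin\Phi(\partial Q)$.

On a final cell $F$ that is not a facet, the splitting of its parent gives $|\Phi-\xi|\le3\operatorname{diam}F$. So $F$ contributes at least $c$ to the integral. The number of cells examined is at most twice the number of final cells, which proves the bound.

Now consider the map

$$z\mapsto\sum_{F\text{ final}}\bigl(\operatorname{diam}F-|z-z_F|\bigr)^+\bigl(\Phi(z_F)-\xi\bigr),$$

which is built from the computed values. At each $z\in\partial Q$ some weight is positive. A positive weight implies $|\Phi(z)-\Phi(z_F)|<|\Phi(z_F)-\xi|$. So this map has positive inner product with $\Phi(z)-\xi$ on $\partial Q$, and the two maps have the same degree. $\square$

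The expected cost does not depend on the scale, even if the cube is chosen after seeing $\xi$.

**Lemma 6.** *Fix $l\ge0$. Let $Q\subseteq Q_0$ be a random dyadic cube of side $2^{-l}$, defined on an event $\mathcal A$. Both may depend on $\xi$ in any measurable way. Then*

$$\mathbb E\bigl[1_{\mathcal A}N(Q,\xi)\bigr]\le CR^{m-1}\,\mathbb P(\mathcal A)^{1/m}.$$

**Proof.** We may suppose $m\ge2$. For a fixed $y\in R^m$ and an event $\mathcal B$ of probability $p$,

$$\mathbb E\bigl[1_{\mathcal B}|y-\xi|^{1-m}\bigr]\le\int_0^\infty\min\{p,\,CR^ms^{-m/(m-1)}\}\,ds\le CR^{m-1}p^{1/m}.$$

For each of the $2^{lm}$ possible cubes $P$, use this with $\mathcal B=\mathcal A\cap\{Q=P\}$, of probability $p_P$, and with $y=\Phi(z)$, $z\in\partial P$. The expectation on $\mathcal A$ of the integral in Lemma 5 is then at most

$$CR^{m-1}2^{-l(m-1)}\sum_Pp_P^{1/m}\le CR^{m-1}\Bigl(\sum_Pp_P\Bigr)^{1/m},$$

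by Hölder's inequality. $\square$

We next need a variant of Dorronsoro's theorem [17], in which one matrix approximates $\Phi$ over a whole block of scales. Fix $0<\eta\le1/2$ and an integer $J\ge1$. For $i\ge0$ and $0\le j\le J$ put

$$r_i=\eta^{iJ},\qquad s_{ij}=r_i\eta^j.$$

Let $A_i(z)$ be the mean of $D\Phi$ over $z+[-r_i,r_i]^m$, so that $\|A_i(z)\|\le1$. Define

$$E_i(z,v)=\Phi(z+v)-\Phi(z)-A_i(z)v,$$

$$S_i(z)=\sum_{j=0}^Js_{ij}^{-m-2}\int_{|v|_\infty\le3s_{ij}}|E_i(z,v)|^2\,dv.$$

**Lemma 7.** $\displaystyle\sum_{i\ge0}\int_{Q_0}S_i(z)\,dz\le CJ$.

**Proof.** Replace $\Phi$ by $\chi\cdot(\Phi-\Phi(0))$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[-3,4]^m$. This does not change $S_i$ on $Q_0$, and now $\int|D\Phi|^2\le C$.

The Fourier transform of $E_i(\cdot,v)$ is $\mu(\omega)\hat\Phi(\omega)$, where

$$\mu(\omega)=e^{\mathrm i\omega\cdot v}-1-\mathrm i(\omega\cdot v)\,a(r_i\omega),\qquad a(\omega)=\prod_{l=1}^m\frac{\sin\omega_l}{\omega_l}.$$

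We have $|a|\le1$, $|1-a(\omega)|\le C|\omega|$ and $|a(\omega)|\le C/|\omega|$. Let $r_{i+1}\le s\le r_i$ and $|v|_\infty\le3s$. These three bounds give, respectively, $|\mu|\le Cs|\omega|$, $|\mu|\le Csr_i|\omega|^2$ and $|\mu|\le C$. Thus

$$|\mu(\omega)|\le Cs|\omega|\min\{1,\ r_i|\omega|,\ (r_{i+1}|\omega|)^{-1}\}.$$

Since $r_{i+1}\le r_i/2$, the sum over $i$ of the squares of these minima is bounded uniformly in $\omega$. Plancherel's theorem bounds the sum in the statement by $C(J+1)\int|D\Phi|^2$. $\square$

**Theorem 8.** *Let $\Phi$ and $\xi$ be as above and let $k\ge4$. There are procedures which receive $m,R,k,\xi$, stop almost surely, and return a cube of side at most $2^{-k}$ containing a solution of $\Phi(z)=\xi$. Their expected numbers of evaluations are at most:*

(a) *$CR^{m-1}k$, for a deterministic procedure;*

(b) *for a randomized procedure, provided that $k\ge R^C$,*

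$$\frac{2k}{\log k}\Bigl(1+C\,\frac{\log R+\log\log k}{\log k}\Bigr).$$

**Proof.** A *bisection step* takes a dyadic cube of nonzero degree, computes the degrees of its $2^m$ children, and keeps the first child of nonzero degree. One exists by additivity. Performing $k$ steps from $Q_0$ and using Lemma 6 proves (a).

For (b), put

$$J=\lceil R^m\log^2k\rceil,\qquad t=\Bigl\lfloor\tfrac12\log k-\tfrac12(m^2+3m+3)\log J\Bigr\rfloor,$$

$$\eta=2^{-t},\qquad\tau=J^{-m},\qquad I=\lceil k/(Jt)\rceil.$$

If $k\ge R^C$ with $C$ large, then $t\ge\frac14\log k\ge1$ and $J\le\sqrt k$.

*The procedure.* There are stages $i=0,\dots,I-1$. Stage $i$ receives a dyadic cube $Q\subseteq Q_0$ of side $r_i$ and nonzero degree, and produces one of side $r_{i+1}$. Write $s_j=s_{ij}$, and let $e_1,\dots,e_m$ be the standard basis.

1. Draw $q$ uniformly in $Q$. Form the matrix $\hat A$ with columns $(\Phi(q+r_ie_l)-\Phi(q))/r_i$. If it is singular, go to step 4.
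2. Let $z_0$ be the centre of $Q$. For $j=0,\dots,J-1$, draw $y_j$ uniformly in $z_j+[-s_j/2,s_j/2]^m$ and put
$$z_{j+1}=y_j-\hat A^{-1}(\Phi(y_j)-\xi).$$
3. Take a dyadic cube of side $r_{i+1}$ containing $z_J$, together with its $3^m-1$ neighbours. Compute the degrees of those contained in $Q_0$. If one is nonzero, end the stage with that cube.
4. Otherwise perform $Jt$ bisection steps from $Q$.

The last cube has nonzero degree and side $2^{-IJt}\le2^{-k}$, so the output is correct. Let $p_i$ be the probability that stage $i$ reaches step 4.

*Good solutions.* Let $z$ be the lexicographically first solution in $Q$. It is used only in the analysis. By the area formula,

$$\mathbb E\,S_i(z)\le R^m\int_{R^m}\sum_{z'\in Q_0\cap\Phi^{-1}(y)}S_i(z')\,dy=R^m\int_{Q_0}S_i\,|\det D\Phi|\le R^m\int_{Q_0}S_i.\tag{2}$$

The map $E_i(z,\cdot)$ is $2$-Lipschitz. If its norm exceeds $\tau s_j$ somewhere in $\{|v|_\infty\le3s_j\}$, it exceeds $\tau s_j/2$ on a subset of volume at least $c(\tau s_j)^m$. So there is $c_0>0$ such that $S_i(z)\le c_0\tau^{m+2}$ implies

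$$|E_i(z,v)|\le\tau s_j\quad\text{for }|v|_\infty\le3s_j,\ 0\le j\le J.\tag{3}$$

Write $A=A_i(z)$. Call $z$ *good* if $S_i(z)\le c_0\tau^{m+2}$ and the least singular value of $A$ is at least $4\tau$.

Suppose the first condition holds and the second fails. By (3) with $j=0$, the set $\Phi(Q)$ lies in a slab of width $C\tau r_i$. Its diameter is at most $\sqrt m\,r_i$, so $|\Phi(Q)|\le C\tau r_i^m$. There are $r_i^{-m}$ dyadic cubes of side $r_i$ in $Q_0$. The images of those satisfying this inequality therefore form a fixed set of measure at most $C\tau$, and $\xi$ belongs to it. With (2) and Markov's inequality we obtain

$$\mathbb P(z\text{ is not good})\le CR^m\Bigl(\tau+\tau^{-m-2}\int_{Q_0}S_i\Bigr).\tag{4}$$

*The chord steps.* Condition on $\xi$ and on the earlier stages, and suppose $z$ is good. Put $\delta=\tau\eta/(4\sqrt m)$.

Each of the vectors $q-z$ and $q+r_ie_l-z$ lies in $[-2r_i,2r_i]^m$ and has density at most $r_i^{-m}$. Hence $\mathbb E\|\hat A-A\|^2\le CS_i(z)$. So $\|\hat A-A\|\le\delta$ except with probability $CS_i(z)/\delta^2$, and in that case $\|\hat A^{-1}\|\le1/\tau$.

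Suppose in addition that $|z_j-z|_\infty\le s_j/2$, as is true for $j=0$. Then $v=y_j-z$ lies in $[-s_j,s_j]^m$ and has conditional density at most $s_j^{-m}$. The probability that $|E_i(z,v)|>\delta s_j$ is at most $\delta^{-2}$ times the $j$th term of $S_i(z)$. Outside this event,

$$|z_{j+1}-z|=\bigl|\hat A^{-1}\bigl((\hat A-A)v-E_i(z,v)\bigr)\bigr|\le\frac{(\sqrt m+1)\delta s_j}{\tau}\le\frac{s_{j+1}}2.$$

Summing the exceptional probabilities over $j$, we get $|z_J-z|_\infty\le r_{i+1}/2$ except with probability $CS_i(z)/\delta^2$.

When this holds, let $Q^*$ be the union of the $3^m$ cubes of step 3. For $y\in\partial Q^*$ we have $r_{i+1}/2\le|y-z|_\infty\le3r_{i+1}$. By (3),

$$|A(y-z)|\ge2\tau r_{i+1}>|E_i(z,y-z)|.$$

Thus $\deg(\Phi,Q^*,\xi)=\pm1$, and one of the $3^m$ cubes has nonzero degree. It contains a solution, so it lies in $Q_0$ by admissibility. The stage then ends at step 3.

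*The cost.* Combining the last paragraphs with (2) and (4),

$$p_i\le CR^m\Bigl(\tau+\tau^{-m-2}\eta^{-2}\int_{Q_0}S_i\Bigr).$$

Our parameters satisfy

$$\frac{J}{I\tau^{m+2}\eta^2}\le\frac{t\,J^{m^2+2m+2}\,4^t}{k}\le tJ^{-m-1}\le\tau.$$

So Lemma 7 gives $\sum_ip_i\le CIR^m\tau$. By concavity, $\sum_ip_i^{1/m}\le CIR/J$.

Steps 1 and 2 use at most $m+1+J$ evaluations. By Lemma 6, step 3 costs at most $CR^{m-1}$ on average, and step 4 at most $CJtR^{m-1}p_i^{1/m}$. The expected total is at most

$$IJ+CIR^mt\le\Bigl(\frac kt+J\Bigr)\Bigl(1+\frac C{\log k}\Bigr).$$

Since $t=\frac12\log k-O(\log R+\log\log k)$, $t\ge\frac14\log k$ and $J\le\sqrt k$, this proves (b). $\square$

**Theorem 9.** *Assume $(H_1)$–$(H_3)$. Let $b\in[-1,1]^m$ be random with density at most $\sigma^{-m}$, where $0<\sigma\le1/2$, and let $k\ge4$. There are methods which stop almost surely and return a $k$-bit solution whenever they stop, with an expected number of evaluations at most:*

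(a) *$C\sigma^{1-m}k$, for a deterministic method;*

(b) *for a randomized method, provided that $k\ge\sigma^{-C}$,*

$$\frac{2k}{\log k}\Bigl(1+C\,\frac{\log(1/\sigma)+\log\log k}{\log k}\Bigr).$$

**Proof.** Apply Theorem 8 to the map of Lemma 1, with $R=L/\sigma$ and with $k$ increased by a constant. Let $u=w^+$ correspond to the centre of the returned cube. One more evaluation gives $x(u)$. Since $x(\cdot)$ is $C$-Lipschitz, $(x(u),u)$ is a $k$-bit solution. $\square$

## 4. Optimality of the bounds

Every Lipschitz variational inequality on a cube can be embedded in a dual problem. Let $P$ denote the projection onto $Q_0$.

**Lemma 10.** *Let $\varphi:Q_0\to R^m$ be $\ell$-Lipschitz with $|\varphi|\le\ell$. Put $X=R^m$, $D=[0,\ell+3]^m$ and*

$$T(x)=x+N_D(x),\qquad g(y)=-y,\qquad h(x)=\varphi(Px)-Px.$$

*Then $(H_1)$–$(H_3)$ hold with $\Lambda$ depending only on $m$ and $\ell$. An evaluation at $u$ requires only the value $\varphi(Pu)$. If $u$ solves $(DVP)_b$, then $v=Pu$ satisfies*

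$$\langle\varphi(v)+b,v'-v\rangle\ge0\quad\text{for all }v'\in Q_0.\tag{5}$$

**Proof.** Assumptions $(H_1)$ and $(H_2)$ are clear. For $(H_3)$ take $y=y^*=(\ell+3,\dots,\ell+3)$. The point $x(u)$ is the projection of $u$ onto $D$, and $G(u)=\varphi(Pu)+x(u)-Pu$. At a dual solution, $\varphi_j(v)+b_j$ is therefore nonnegative if $v_j=0$, zero if $0<v_j<1$, and nonpositive if $v_j=1$. This is (5). $\square$

**Theorem 11.** *For every $m\ge1$ there is $\Lambda_0(m)$ such that the following holds when $\Lambda\ge\Lambda_0(m)$. Let $b\in[-1,1]^m$ have density at most $\sigma^{-m}$, and let $k\ge C$. For every method there is a problem satisfying $(H_1)$–$(H_3)$ on which the probability of returning a $k$-bit solution within*

$$\frac{2k}{\log k}\Bigl(1-C\,\frac{\log\log k}{\log k}\Bigr)$$

*evaluations is at most $C\sigma^{-m}/\log k$. This remains true if $T$ and $g$ are known and an evaluation returns the whole germ of $G$ or of $h$ at a point.*

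**Proof.** We construct a random problem on which the success probability is at most $C/\log k$ when $b$ is uniform on $[-1,1]^m$. Passing to the given law multiplies this probability by at most $(2/\sigma)^m$. Some realization of the problem then has the stated property.

*The problem.* For an integer $n$ put

$$\beta=\frac1{\sqrt n\log n},\qquad M=2\lceil\sqrt n\log^4n\rceil.$$

Take the largest $n$ with $M^n\le2^{k-3}$. Since $n\le k$ and $\log M=\frac12\log n+O(\log\log n)$,

$$n\ge\frac{2k}{\log k}\Bigl(1-C\,\frac{\log\log k}{\log k}\Bigr).\tag{6}$$

Give each $M$-adic interval $Y\subseteq[0,1]$ of depth less than $n$ an independent label $\theta_Y$, uniform on $[-1,1]$. Define densities $f_0=1,f_1,\dots,f_n$, with $f_l$ constant on each interval $Y$ of depth $l$, as follows. If the value of $f_l$ on $Y$ lies in $[1/2,2]$, multiply it by $1+\beta\theta_Y$ on the left half of $Y$ and by $1-\beta\theta_Y$ on the right half. Otherwise leave it unchanged and call $Y$ *frozen*.

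Each step preserves the integral over $Y$, and $1/4\le f_n\le4$. So $\Psi(y)=\int_0^yf_n$ is an increasing homeomorphism of $[0,1]$ with a $4$-Lipschitz inverse. Apply Lemma 10 to

$$\varphi(v)=\bigl(2\Psi^{-1}(v_1)-1,0,\dots,0\bigr).$$

Every solution of (5) has $v_1=\Psi(\xi)$, where $\xi=(1-b_1)/2$ is uniform on $[0,1]$.

*Revealing the labels.* Let $Y_0\supseteq\dots\supseteq Y_n$ be the closed $M$-adic intervals containing $\xi$. They are almost surely unique. Write $\theta_l=\theta_{Y_l}$ and $V_l=\Psi(Y_l)$. Condition on $b$, on the random choices of the method, and on all labels other than $\theta_0,\dots,\theta_{n-1}$.

The labels $\theta_0,\dots,\theta_{l-1}$ then determine $V_l$ and the restriction of $\Psi^{-1}$ to its complement. We can therefore answer evaluations while revealing labels one at a time. Suppose $l$ labels have been revealed and the germ of $\Psi^{-1}$ at a point $v$ is needed. As long as $l<n$ and $v\in V_l$, reveal $\theta_l$ and increase $l$. When this stops, the germ is determined.

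Call the revelation of $\theta_l$ *lucky* if the current point $v$ lies in $V_{l+1}$. All revelations caused by one evaluation, except possibly the last, are lucky.

Let $\bar v$ be the first coordinate of the projection onto $Q_0$ of the multiplier returned by the method. Add two evaluations, at $\bar v\pm2^{-k}$. If the output is a $k$-bit solution, one of these points lies in $V_n$, because $|V_n|\ge M^{-n}/4\ge2\cdot2^{-k}$. All labels are then revealed. So success after $N$ evaluations implies

$$n\le N+2+\#\{\text{lucky revelations}\}.\tag{7}$$

*Counting lucky revelations.* For fixed $\xi$, the sequence $f_l(\xi)$ is a martingale with increments at most $2\beta$ in absolute value. By Kolmogorov's inequality, some $Y_l$ is frozen with probability at most $16n\beta^2=16/\log^2n$.

Suppose $Y_l$ is not frozen and $Y_{l+1}$ is its child number $d\in\{0,\dots,M-1\}$. Put $\gamma=f_l(\xi)|Y_l|/M$. Then $|V_{l+1}|\le2\gamma$, and the left endpoint of $V_{l+1}$ is

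$$\min V_l+\gamma\bigl(d+\beta\theta_l\min\{d,M-d\}\bigr).$$

The current point is chosen before $\theta_l$ is revealed. So the conditional probability of a lucky revelation is at most

$$\min\Bigl\{1,\frac1{\beta\min\{d,M-d\}}\Bigr\}.$$

This bound depends only on the digit $d$ of $\xi$, which is uniform. Its mean is at most $C\log M/(\beta M)\le C/\log^2n$.

By Markov's inequality and the bound on freezing, there are fewer than $n/\log n$ lucky revelations except with probability $C/\log n$. By (7), success with $N\le n-n/\log n-2$ has probability at most $C/\log n$. Now use (6). $\square$

A method that almost surely returns a $k$-bit solution must exceed the count in Theorem 11 with probability $1-o(1)$ on some problem. Together with Theorem 9(b), this proves (1).

For the exponent of $\sigma$ we use a theorem of Chen and Teng [7]. Consider the maps

$$f:\{0,\dots,n\}^m\to\{0,\pm e_1,\dots,\pm e_m\}$$

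such that $p+f(p)$ always lies in the grid, and $|f(p)-f(p')|_\infty\le1$ whenever $|p-p'|_\infty\le1$. For fixed $m\ge2$ and large $n$, a randomized algorithm that finds a zero of every such map needs at least $cn^{m-1}$ expected evaluations on one of them.

**Proposition 12.** *Let $m\ge2$, let $\Lambda$ be large and $\sigma$ small in terms of $m$, and let $2^{-k}\le\sigma$. Let $b$ be uniform on $[0,\sigma]^m$. Suppose a method returns a $k$-bit solution with probability at least $1/2$ on every problem satisfying $(H_1)$–$(H_3)$. Then it uses at least $c\sigma^{1-m}$ expected evaluations on one of them.*

**Proof.** Put $n=\lfloor1/(2m\sigma)\rfloor$. Given $f$ as above, let $\bar f$ be its multilinear interpolation, and apply Lemma 10 to $\varphi(v)=-\bar f(nv)/n$. This map is $C$-Lipschitz, and each of its values requires at most $2^m$ values of $f$.

We have $\varphi_j\le0$ where $v_j=0$, and $\varphi_j\ge0$ where $v_j=1$. Hence a solution of (5) satisfies $|\varphi(v)|_1\le|b|_1<1/n$. Opposite nonzero values of $f$ do not occur in one cell, so $|\varphi|_1=1/n$ on every cell with no zero of $f$ among its vertices. A $k$-bit solution therefore locates a zero of $f$ among $C$ grid points, which we test.

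Repeat with independent $b$ until a zero is found. If the method uses at most $N$ expected evaluations on each problem, this costs at most $2(2^mN+C)$ expected values of $f$. The theorem of Chen and Teng gives the claim. $\square$

**Remark 13.** These results give the asymptotics in $k$ for fixed $\sigma$. They also give the order $\sigma^{1-m}$, up to a logarithmic factor, when $2^{-k}$ is comparable to $\sigma$ and at most $\sigma$. We have not determined the joint order in $k$ and $\sigma$ between these two regimes.

## 5. Application to the computation of Social Nash Equilibria

Consider a pseudo-game in which player $i$ minimizes a cost $J_i(\cdot,x_{-i})$ over a strategy set $X_i$, under constraints that depend on the strategies $x_{-i}$ of the others. A Social Nash Equilibrium is a profile at which every player's strategy is feasible and optimal. Let $m$ be the total number of these constraints.

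Suppose first that:

- the $X_i$ are bounded closed convex subsets of Hilbert spaces;
- $J_i(x)=c_i(x_i)+q_i(x)$, where $c_i$ is convex and Lipschitz and $(\nabla_{x_i}q_i)_i$ is Lipschitz and strongly monotone;
- the constraints are $g_{ij}(x_i)\le h_{ij}(x_{-i})+b_{ij}$, with Lipschitz data and convex $g_{ij}$;
- for $b=0$, each player can always satisfy the constraints within $X_i$ with margin $2$.

Then $T(x)=\prod_i\bigl(\partial c_i(x_i)+\nabla_{x_i}q_i(x)+N_{X_i}(x_i)\bigr)$ satisfies $(H_1)$–$(H_3)$ for some $\Lambda$, and Kuhn–Tucker pairs give equilibria. So Theorems 4 and 9 apply, and only the $m$ numbers $b_{ij}$ have to be perturbed.

In finite dimension, monotonicity and the additive form of the constraints can both be dropped if the costs are perturbed too.

**Proposition 14.** *Let $D\subseteq R^d$ be nonempty, compact and convex, and let $F:D\to R^d$ be Lipschitz. Let $a\in[-1,1]^d$ be random with density at most $\sigma^{-d}$, where $\sigma\le1/2$. A point within $2^{-k}$ of an exact solution $x\in D$ of*

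$$\langle F(x)+a,y-x\rangle\ge0\quad\text{for all }y\in D$$

*can be found with the expected numbers of evaluations of $F$ given in Theorem 9, with $d$ in place of $m$. The constants depend on $D$ and on known bounds for $|F|$ and its Lipschitz constant.*

**Proof.** Let $P_D$ be the projection onto $D$. The solutions are the points $P_Dw$ with

$$F(P_Dw)+w-P_Dw=-a.$$

The left side is Lipschitz and differs from the identity by a bounded map. So all solutions lie in a fixed cube, on which the degree is $1$. Rescale as in Lemma 1 and apply Theorem 8. $\square$

**Corollary 15.** *Let the $X_i$ be compact convex sets of finite dimension. Let the costs $J_i$ and the constraint functions $f_{ij}$ be convex and differentiable in $x_i$, with $\nabla_{x_i}J_i$, $f_{ij}$ and $\nabla_{x_i}f_{ij}$ Lipschitz on $\prod_iX_i$. Assume that for all $i$ and $x_{-i}$ there is $y_i\in X_i$ with $f_{ij}(y_i,x_{-i})\le-2$ for every $j$.*

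*Consider the pseudo-game with costs $J_i+\langle a_i,x_i\rangle$ and constraints $f_{ij}\le b_{ij}$, where $(a,b)$ has entries in $[-1,1]$ and a bounded density. As $k\to\infty$, with known bounds on the data and on the density, a profile within $2^{-k}$ of an exact Social Nash Equilibrium can be found with at most $(2+o(1))k/\log k$ expected evaluations of $(\nabla_{x_i}J_i,f_{ij},\nabla_{x_i}f_{ij})_{i,j}$.*

**Proof.** Apply Proposition 14 on $D=\prod_iX_i\times[0,U]^m$, with shift $(a,b)$ and

$$F(x,u)=\Bigl(\bigl(\nabla_{x_i}J_i(x)+\textstyle\sum_ju_{ij}\nabla_{x_i}f_{ij}(x)\bigr)_i,\ -f(x)\Bigr).$$

At a solution, $u_{ij}>0$ implies $f_{ij}(x)\ge b_{ij}\ge-1$. By convexity and the variational inequality in $x_i$,

$$\sum_ju_{ij}\le\sum_ju_{ij}\bigl(f_{ij}(x)-f_{ij}(y_i,x_{-i})\bigr)\le\langle\nabla_{x_i}J_i(x)+a_i,\,y_i-x_i\rangle.$$

The right side is bounded independently of $U$. For $U$ above this bound, the constraints $u_{ij}\le U$ are inactive. Every solution then satisfies the Kuhn–Tucker conditions of each player's convex problem, so $x$ is an equilibrium. $\square$
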